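\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bC}{\mathbb{C}}

\begin{document}
\title{Adaptive Observers for Semi-explicit Linear Time-varying Descriptor Systems:\\ A Short Proof by Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the adaptive observer theorem of Ortega, Bobtsov, Casta\~nos and Nikolaev. It concerns noise-free, semi-explicit, linear time-varying descriptor systems with known coefficients and an unknown constant parameter that enters additively. The hypotheses are their rank condition and their interval excitation condition, with a necessary correction to the order of the factors in the latter. The proof uses superposition and one integral. It produces a linear observer, with a gain computed in advance, whose estimates are exact after the excitation interval. No stability or boundedness assumption is needed.
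\end{abstract}

\section{Introduction}

Models of circuits and of other interconnected physical systems combine differential equations with algebraic constraints, and are known as \emph{descriptor systems} \cite{DAI}. When such a model is linear time-varying (LTV) and contains unknown constants, one would like to recover both the state and the constants without differentiating measured signals. The main result of Ortega, Bobtsov, Casta\~nos and Nikolaev \cite[Proposition 1]{OBCN} states that, for semi-explicit systems, this can be done exponentially fast under a rank condition and \emph{interval excitation} (IE).

Their design is a \emph{generalized parameter estimation-based observer} (GPEBO) \cite{GPEBO,WOB}, in which the initial error is treated as one more unknown parameter. The proof eliminates the algebraic variables, introduces three dynamic extensions, and expands the output by repeated substitution to obtain a linear regression equation (LRE). Convergence is then imported from \cite{ORA}. There it is proved by analyzing a least-squares Riccati equation with variable forgetting, a mixing step and a Lyapunov function.

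Later work on explicit systems replaces the recursive estimator by the inversion of a filtered regressor \cite{ASLO,KAO}, an idea also found in \cite{ADEGUA}. The shortest route to the theorem that we can assemble from the literature applies the first construction of Yi \emph{et al.} \cite[Section 2]{KAO}, stated there for bounded and stable systems, to the LRE of \cite{OBCN}. This route keeps the derivation of the LRE. It then needs a vector filter and a matrix filter, an identity relating them, and a proof that the matrix stays invertible after the excitation interval. The estimate must also be defined while that matrix is singular. The second construction of \cite{KAO} uses a Riccati equation. The descriptor observer of \cite{OSKBOB} concerns time-invariant systems.

The proof given here avoids both the substitutions and the analysis of an estimator. It rests on two observations.
\begin{itemize}
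\item One dynamic extension can be chosen so that \emph{the true trajectory is among its solutions}. The LRE is then the superposition principle.
\item The regressor depends only on the known coefficients. It therefore has an integral left inverse that can be computed in advance, and the estimator is a \emph{pure integrator}.
\end{itemize}
The ingredients are not ours. The least-squares elimination of the algebraic variables is that of \cite{OBCN}, and the parameterization by the initial error is that of \cite{GPEBO}. The left inverse is Kalman's reconstruction formula based on the observability Gramian \cite[Chapter 9]{RUGH}, with a weight that vanishes at the end point, as in modulating-function methods \cite{PIN}. Our contribution is to arrange them so that the theorem follows in a few lines.

Section \ref{sec2} contains the whole proof and compares our statement with that of \cite{OBCN}. Sections \ref{sec3} and \ref{sec4} apply the argument to the Standard Canonical Form and to the circuit studied in \cite{OBCN}. Section \ref{sec5} concludes.

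\medskip
\noindent{\bf Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $I_p$ for the identity of size $p$, and $\col(\cdot)$ for vertical stacking. Coefficients and signals are continuous on $[0,\infty)$, and differentiated variables are of class $C^1$. Time arguments are often dropped, and blocks of dimension zero are allowed.

\section{A GPEBO Obtained by Superposition}
\label{sec2}

\subsection{The system and its dynamic extension}

Consider the descriptor system
\begin{subequations}
\label{sys}
\begin{align}
\dot x_a&=A_{11}x_a+A_{12}x_b+B_1u+F_1\theta, \label{sysa}\\
0&=A_{21}x_a+A_{22}x_b+B_2u+F_2\theta, \label{sysb}\\
y&=C_ax_a+C_bx_b, \label{sysc}
\end{align}
\end{subequations}
with state $x=\col(x_a,x_b)\in\rea^{n_a+n_b}$. The input $u\in\rea^m$ and the output $y\in\rea^r$ are measured, all matrices are \emph{known} functions of time, and $\theta\in\rea^q$ is constant and \emph{unknown}. Put $p:=n_a+q$, $w:=\col(x_a,x_b,\theta)$ and
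\[
\bA_i:=\begin{bmatrix}A_{i1}&A_{i2}&F_i\end{bmatrix},\qquad
\bC:=\begin{bmatrix}C_a&C_b&0\end{bmatrix}.
\]

\begin{assumption}
\label{ass1}
The matrix $\mathcal A_b(t):=\col(A_{22}(t),C_b(t))$ is injective for every $t\ge0$.
\end{assumption}

The dynamic extension is a copy of \eqref{sys}, in the variable $\xi=\col(\xi_a,\xi_b,\xi_\theta)$, with the two static equations merged:
\begin{subequations}
\label{ext}
\begin{align}
\dot\xi_a&=\bA_1\xi+B_1u,\qquad \dot\xi_\theta=0, \label{exta}\\
0&=A_{22}^\top(\bA_2\xi+B_2u)+C_b^\top(\bC\xi-y). \label{extb}
\end{align}
\end{subequations}
The coefficient of $\xi_b$ in \eqref{extb} is the invertible matrix $\mathcal A_b^\top\mathcal A_b$. Hence \eqref{extb} defines $\xi_b$ as a linear function of $(\xi_a,\xi_\theta,u,y)$ with continuous coefficients, and \eqref{exta} becomes a linear \emph{ordinary} differential equation of order $p$. Each initial value of $\col(\xi_a,\xi_\theta)$ thus determines a unique solution on $[0,\infty)$.

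Define the matrix $S(t)$ by requiring that $\xi=S(t)v$ be the solution of \eqref{ext} for $u=0$, $y=0$ and initial value $v\in\rea^p$. The \emph{regressor} is $\psi:=\bC S$. It equals the regressor of \cite{OBCN} up to a constant change of basis, as checked in {\bf D1} below.

\begin{assumption}
\label{ass2}
The regressor is IE: for some $t_c,\rho>0$,
\[
\int_0^{t_c}\psi^\top(s)\psi(s)\,ds\ge\rho I_p .
\]
\end{assumption}

\subsection{Main result}

\begin{proposition}
\label{pro1}
Let \eqref{sys} satisfy Assumptions \ref{ass1} and \ref{ass2}. There is a continuous gain $K(t)\in\rea^{p\times r}$, determined by $t_c$ and the coefficients on $[0,t_c]$, for which the observer formed by \eqref{ext} and
\begin{subequations}
\label{obs}
\begin{align}
\dot{\hat\eta}&=K(t)(y-\bC\xi),\qquad \hat\eta(0)=0, \label{obsa}\\
\hat w&=\col(\hat x,\hat\theta):=\xi+S(t)\hat\eta \label{obsb}
\end{align}
\end{subequations}
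has the following property. For every solution of \eqref{sys} and all $\xi_a(0)$, $\xi_\theta(0)$,
\begin{equation}
\label{exact}
\hat x(t)=x(t),\quad \hat\theta(t)=\theta,\qquad t\ge t_c.
\end{equation}
Moreover, for every $\lambda>0$ there is a constant $c_\lambda$, independent of the solution and of the initial conditions, such that
\begin{equation}
\label{exp}
|\hat w(t)-w(t)|\le c_\lambda e^{-\lambda t}|\hat w(0)-w(0)|,\qquad t\ge0.
\end{equation}
\end{proposition}

\begin{IEEEproof}
The true trajectory $w$ solves \eqref{ext}: it satisfies \eqref{exta}, and it makes both parentheses in \eqref{extb} vanish. So $w-\xi$ solves \eqref{ext} with $u=0$, $y=0$. Therefore
\begin{equation}
\label{lre}
w-\xi=S\eta,\qquad y-\bC\xi=\psi\eta,
\end{equation}
where $\eta:=\col(x_a(0)-\xi_a(0),\,\theta-\xi_\theta(0))$.

Let $\omega(t):=\max\{0,t_c-t\}$ and define
\[
W:=\int_0^{t_c}\omega\,\psi^\top\psi\,ds,\qquad K:=\omega\,W^{-1}\psi^\top .
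\]
The inverse exists: $v^\top Wv=0$ forces $\psi v=0$ on $[0,t_c]$, and then $v=0$ by Assumption \ref{ass2}. By construction, $\int_0^tK\psi\,ds=I_p$ for all $t\ge t_c$. From \eqref{obs} and \eqref{lre},
\[
\hat w(t)-w(t)=S(t)\Big(\int_0^tK\psi\,ds-I_p\Big)\eta=:Z(t)\eta .
\]
The matrix $Z$ is continuous and vanishes for $t\ge t_c$, which proves \eqref{exact}. Since $\eta$ is a subvector of $w(0)-\hat w(0)$, the bound \eqref{exp} holds with $c_\lambda:=\max_{0\le t\le t_c}e^{\lambda t}\|Z(t)\|$.
\end{IEEEproof}

\subsection{Discussion}

Points {\bf D1}--{\bf D3} check that Proposition \ref{pro1} contains \cite[Proposition 1]{OBCN}. The other two points are complements.

\medskip
\noindent{\bf D1} [\emph{The regressor is the same}] Let $\mathcal A_b^\dagger:=(\mathcal A_b^\top\mathcal A_b)^{-1}\mathcal A_b^\top$,
\[
J_a:=\mathcal A_b^\dagger\col(A_{21},C_a),\qquad J_\theta:=\mathcal A_b^\dagger\col(F_2,0),
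\]
$A_0:=A_{11}-A_{12}J_a$ and $D_0:=F_1-A_{12}J_\theta$. The regressor of \cite{OBCN} is $[\psi_1\;\;\psi_2]$, where
\[
\psi_1=(C_a-C_bJ_a)\Omega-C_bJ_\theta,\qquad \psi_2=(C_bJ_a-C_a)\Phi,
\]
with $\dot\Phi=A_0\Phi$, $\Phi(0)=I_{n_a}$ and $\dot\Omega=A_0\Omega+D_0$. (The matrix $\Omega$ is called $\xi_b$ there.) For $u=0$, $y=0$, system \eqref{ext} reads
\[
\xi_b=-J_a\xi_a-J_\theta\xi_\theta,\quad \dot\xi_a=A_0\xi_a+D_0\xi_\theta,\quad\dot\xi_\theta=0.
\]
Its solutions are $\xi_\theta=c$, $\xi_a=\Omega c-\Phi d$, with $c,d$ constant, and they give $\bC\xi=\psi_1c+\psi_2d$. Thus
\[
\begin{bmatrix}\psi_1&\psi_2\end{bmatrix}=\psi\begin{bmatrix}\Omega(0)&-I_{n_a}\\ I_q&0\end{bmatrix}.
\]
The last factor is constant and invertible, so one regressor is IE if and only if the other is.

\medskip
\noindent{\bf D2} [\emph{About the IE assumption}] Assumption 2 of \cite{OBCN} is printed with the $r\times r$ integrand $\psi\psi^\top$. The $p\times p$ integrand $\psi^\top\psi$ is the one required by the estimator invoked there \cite[Assumption A2]{ORA}, and with the printed order the statement is false. Indeed, take
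\[
\dot x_a=0,\qquad 0=x_b-\theta,\qquad y=x_a+x_b .
\]
Assumption \ref{ass1} holds and, for $\Omega(0)=0$, we have $[\psi_1\;\;\psi_2]=[\tfrac12\;\;{-\tfrac12}]$, which satisfies the printed condition. But all the solutions $w=\col(-c,c,c)$ give $y=0$, so no observer can distinguish them. We therefore read the printed order as a misprint.

\medskip
\noindent{\bf D3} [\emph{Form and initialization}] Once \eqref{extb} is solved for $\xi_b$, the observer is an ordinary differential equation in $\chi=\col(\xi_a,\xi_\theta,\hat\eta)$, driven by $(u,y)$, with a static read-out. This is the form required in \cite{OBCN}, where the maps also depend on time through the coefficients. The initial estimates $\hat x_a(0)=\xi_a(0)$ and $\hat\theta(0)=\xi_\theta(0)$ are arbitrary. The condition $\hat\eta(0)=0$ is part of the design, as $\Phi(0)=I_{n_a}$ is in \cite{OBCN}.

Even this condition can be dropped, using standard fixed-time damping \cite{POL}. Choose $\delta\in(0,t_c)$ so small that $\int_\delta^{t_c}\psi^\top\psi\,ds>0$, and take $\omega(t)=\max\{0,(t-\delta)(t_c-t)\}$. Add the term $-\kappa(t)(\hat\eta_i^{1/3}+\hat\eta_i^{5/3})$ to the $i$-th row of \eqref{obsa}, where $\kappa\ge0$ is continuous, vanishes for $t\ge\delta$ and has integral $3\pi/4$. On $[0,\delta]$ we have $K=0$, so $|\hat\eta_i|$ is nonincreasing and
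\[
\tfrac{d}{dt}\arctan\big(|\hat\eta_i|^{2/3}\big)=-\tfrac23\kappa\qquad\text{while }\hat\eta_i\ne0 .
\]
Hence $\hat\eta(\delta)=0$, and the proof above gives \eqref{exact} for every $\chi(0)$.

\medskip
\noindent{\bf D4} [\emph{An on-line version}] Computing $K$ requires $t_c$ and the coefficients on $[0,t_c]$. This is permitted, since the coefficients are known and Assumption \ref{ass2} involves nothing else. If they are only revealed as time passes, generate $S$ on-line and replace \eqref{obsa} by
\begin{gather*}
\dot G=\psi^\top\psi,\quad \dot g=\psi^\top(y-\bC\xi),\quad G(0)=0,\quad g(0)=0,\\
\hat\eta=(G+\epsilon I_p)^{-1}g,\qquad \epsilon:=\max\{0,1-t\lambda_{\min}(G)\}.
\end{gather*}
This combines the Gramian inversion of \cite{ADEGUA,KAO} with a fading regularization \cite{LAI}. The inverse always exists, because $G\ge0$ and $\epsilon=1$ whenever $G$ is singular. By \eqref{lre}, $g=G\eta$, so the error is $Z\eta$ with the continuous matrix $Z=-\epsilon S(G+\epsilon I_p)^{-1}$. It vanishes for $t\ge\max\{t_c,1/\rho\}$, and \eqref{exp} follows as before. This observer uses neither $t_c$ nor $\rho$.

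\medskip
\noindent{\bf D5} [\emph{No growth condition}] The estimation error is $S(\hat\eta-\eta)$, and the assumptions put no bound on the growth of $S$. Exponential convergence of $\hat\eta$, which is what \cite{ORA} supplies, therefore does not by itself give convergence of $\hat x$. The identity $\hat\eta=\eta$ for $t\ge t_c$ settles this step without further hypotheses.

\section{The Standard Canonical Form}
\label{sec3}

The other propositions of \cite{OBCN} concern systems of the form
\begin{equation}
\label{scf}
\begin{gathered}
\dot z_a=A_az_a+f_a,\qquad N\dot z_b=z_b+f_b,\\
y=C_az_a+C_bz_b,
\end{gathered}
\end{equation}
with $N(t)$ strictly lower triangular. Let $\dot\Phi_a=A_a\Phi_a$, $\Phi_a(0)=I_{n_a}$.

\begin{corollary}
\label{cor1}
Consider \eqref{scf} with $f_a$ known. Suppose that a signal $y_a=H(t)z_a$ is available, with $H$ known, and that $H\Phi_a$ is IE on $[0,t_c]$, that is, $(A_a,H)$ is observable on that interval. Then there is a linear observer with $\hat z_a(t)=z_a(t)$ for all $t\ge t_c$.
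\end{corollary}

\begin{IEEEproof}
Apply Proposition \ref{pro1} with $n_b=q=0$, input $f_a$ and output $y_a$. The regressor is $H\Phi_a$.
\end{IEEEproof}

For $N\equiv0$ and $f_b$ known, the choice $y_a=y+C_bf_b$ gives \cite[Proposition 2]{OBCN}, whose observer takes $f_a$ as an input.\footnote{If $f_a=f_{0a}+F_a\theta$ and only $f_{0a}$, $F_a$ are available, Proposition \ref{pro1} applies under Assumption \ref{ass2}. Observability of $(A_a,C_a)$ is then not enough: for $A_a=0$, $C_a=[1\;\;{-t}]$, $F_a=\col(1,0)$, $f_{0a}=0$ and $f_b=0$, every $z_a=\theta\col(t,1)$ gives $y=0$.} Taking for $y_a$ a component of $y$ that does not involve $z_b$ gives \cite[Proposition 3]{OBCN}.

\begin{remark}
We do not reprove \cite[Proposition 4]{OBCN}, which analyzes a particular filter for $z_{b,1}$ and $z_{b,2}$ when $n_b=3$. In its setting, however, these two variables need no filter. There $f_b$ is known and some output has the form $y_\ell=hz_a+c_1z_{b,1}+c_2z_{b,2}$ with $c_2(t)\ne0$. The first row of $N$ is zero, so
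\[
z_{b,1}=-f_{b,1},\qquad z_{b,2}=(y_\ell-hz_a+c_1f_{b,1})/c_2 .
\]
Both are thus known exactly for $t\ge t_c$ whenever Corollary \ref{cor1} applies.
\end{remark}

\section{The Benchmark Circuit}
\label{sec4}

The circuit considered in \cite{OBCN} has $q=0$ and is described by
\begin{equation}
\label{cir}
\begin{aligned}
\tfrac{d}{dt}(C_1e_1)&=i_{r_1}-i_{r_2}+i_v, & 0&=-e_1+e_2+R_1i_{r_1},\\
\tfrac{d}{dt}(C_2e_2)&=-i_l-i_{r_1}, & 0&=-e_1+R_2i_{r_2},\\
\tfrac{d}{dt}(Li_l)&=e_2, & 0&=-e_1-u,
\end{aligned}
\end{equation}
with $y=i_l+i_v$ and
\begin{gather*}
C_1=3+\cos(t/3),\quad C_2=2-\cos 2t,\quad L=2-e^{-t},\\
R_1=-(4+2\sin t),\qquad R_2=-(2+\sin t).
\end{gather*}
It takes the form \eqref{sys} with $x_a=\col(e_1,e_2,i_l)$, $x_b=\col(i_{r_1},i_{r_2},i_v)$, $A_{22}=\diag\{R_1,R_2,0\}$ and $C_b=[0\;\;0\;\;1]$, so Assumption \ref{ass1} holds. The third row of \eqref{extb}, however, reads $\bC\xi=y$. For these data, then, $\psi\equiv0$ and Assumption \ref{ass2} fails. The useful information is in the algebraic equations, and the same proof extracts it.

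\begin{proposition}
\label{pro2}
Let \eqref{sys} satisfy Assumption \ref{ass1}, and let $t_c>0$. Suppose that $w=0$ is the only solution of \eqref{sys} on $[0,t_c]$ with $u=0$, $y=0$. Then the conclusions of Proposition \ref{pro1} hold, with a gain of suitable size, when $y-\bC\xi$ is replaced in \eqref{obsa} by
\[
Y:=\col(-\bA_2\xi-B_2u,\;y-\bC\xi).
\]
\end{proposition}

\begin{IEEEproof}
By \eqref{sysb} and \eqref{lre}, $Y=\Psi\eta$ with $\Psi:=\col(\bA_2,\bC)S$. If $\Psi v=0$ on $[0,t_c]$, then $Sv$ solves \eqref{sys} there with $u=0$, $y=0$, so $v=0$. The proof of Proposition \ref{pro1} now applies with $\Psi$ in place of $\psi$.
\end{IEEEproof}

To check the hypothesis for \eqref{cir}, set $u=0$ and $y=0$ on $[0,t_c]$. Then $e_1=i_{r_2}=0$, $i_{r_1}=-i_v=i_l=:i$ and $e_2=-R_1i$. The two remaining equations are
\[
\tfrac{d}{dt}(C_2R_1i)=2i,\qquad \tfrac{d}{dt}(Li)=-R_1i .
\]
At $t=0$ the first gives $\frac{di}{dt}=-i$ and the second gives $\frac{di}{dt}=3i$. Hence $i(0)=0$, and the second equation yields $i\equiv0$, so $w=0$. For any prescribed $t_c>0$, Proposition \ref{pro2} therefore provides an observer that returns the exact state of the circuit from $t_c$ onward.

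\section{Concluding Remarks}
\label{sec5}

Under the rank and IE assumptions, the adaptive observer theorem of \cite{OBCN} follows from the superposition identity \eqref{lre} and the inversion of one constant matrix. Like that theorem, our results assume an exact model and noise-free measurements. The observer \eqref{obs} stops updating $\hat\eta$ at $t_c$, and any error left in it is multiplied by $S$, which may be unbounded. We make no claim of robustness. Combining \eqref{ext} with periodic restarts, under excitation on successive intervals, is a natural subject for further work.

\end{document}
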